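# Optimal gradient minimization with a nearby stationary point: a sharp threshold for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $L$-smooth convex function with a stationary point within distance $D$ of the initial point, a gradient of norm $\varepsilon$ can be found in $\mathcal O(\sqrt{LD/\varepsilon})$ evaluations. We determine how much nonconvexity this guarantee tolerates. Let $l$ be the lower curvature constant and $\varepsilon^*=\sqrt2\,LlD/(L+l)$. We show that: a) for $\varepsilon^*<\varepsilon<LD$, the deterministic complexity is $\Theta(\sqrt{LD/\varepsilon}\,\log(2/\delta))$, where $\delta=1-\varepsilon^*/\varepsilon$; b) for $\varepsilon<\varepsilon^*$, even randomized methods need $\frac12(\varepsilon^*/\varepsilon)^{n-1}$ evaluations in dimension $n$; and c) if $l$ and $D$ are unknown, the dependence on $\delta$ rises from logarithmic to $\delta^{-1/2}$, and this exponent is exact. The method rests on the observation that the mean squared gradient along a regularization path is a weakly convex function of the prox-center.

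## 1 Introduction

We consider the computation of a point $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$, where the norm is Euclidean and $f:\mathbb R^n\to\mathbb R$ satisfies

$$-\tfrac l2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2\quad\forall x,y. \tag{1.1}$$

We denote this class by $\mathcal F(l,L)$. For the objective we assume $0\le l\le L$, so that $f$ is $L$-smooth with lower curvature $l$. Our only other assumption is that there is a point $u$ with

$$\nabla f(u)=0,\qquad\|u-x_0\|\le D, \tag{1.2}$$

where $x_0$ is the initial point. The point $u$ may be a local minimizer or a saddle point, and no bound on $f(x_0)-\inf f$ is given. We ask two questions: a) which accuracies can be reached with a number of evaluations independent of $n$, and at what cost; and b) does a method need to know $l$ and $D$? An evaluation returns $f(x)$ and $\nabla f(x)$, and a method must output a point it has evaluated.

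The convex case is well understood. Regularization gives the complexity $\mathcal O(\sqrt{LD/\varepsilon})$ up to a logarithmic factor [11]. This factor was removed in [5, 12], and the resulting bound is optimal [2]. Lan, Ouyang and Zhang [6] attain it by their accumulative regularization (AR) method, and show that no problem parameter needs to be known.

For nonconvex functions, the standard guarantees use the global minimum. The bound in [6] has leading term $\sqrt{Ll}\,(f(x_0)-\inf f)/\varepsilon^2$, again attainable without problem parameters. The distance-based lower bounds of Carmon, Duchi, Hinder and Sidford [1, Section 6] concern the distance to global minimizers. None of these results gives a guarantee under (1.2) alone, however small $l>0$ is.

Some obstruction is to be expected, since a local feature of a function can be hidden in high dimension [10, 1]. A related exponential bound for queries confined to a ball appears in [15]. On the positive side, one proximal step from $x_0$ yields a gradient of norm at most $2LlD/(L+l)$, and no fixed regularization parameter does better (see Section 2). For $l=L$ this is just the trivial bound $\|\nabla f(x_0)\|\le LD$. To our knowledge, the boundary between tractable and intractable accuracies has not been studied. We locate it exactly. Let

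$$h:=\frac{Ll}{L+l},\qquad\varepsilon^*:=\sqrt2\,hD,\qquad\delta:=1-\frac{\varepsilon^*}{\varepsilon}. \tag{1.3}$$

First, for $\varepsilon^*<\varepsilon<LD$ we give a method that uses $\mathcal O(\sqrt{LD/\varepsilon}\log(2/\delta))$ evaluations. It searches over both the prox-center and the regularization parameter, which may be negative. In particular, for every $L$-smooth function the trivial bound $LD$ can be improved to any value above $LD/\sqrt2$.

Second, we show that for $\varepsilon<\varepsilon^*$ every randomized method needs a number of evaluations exponential in $n$.

Third, we prove a matching lower bound above the threshold. Thus the worst-case deterministic complexity over all dimensions is, with universal constants,

$$\Theta\left(\sqrt{\frac{LD}{\varepsilon}}\,\log\frac{2\varepsilon}{\varepsilon-\varepsilon^*}\right)\ \text{ if }\varepsilon^*<\varepsilon<LD,\qquad\text{and infinite if }\varepsilon\le\varepsilon^*. \tag{1.4}$$

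Fourth, we show that parameter-free methods pay a price here, in contrast with the settings of [6]. Given only $L$ and $\varepsilon$, a deterministic method needs $\Omega(\delta^{-1/2})$ evaluations even when $LD/\varepsilon\le3$, while $\mathcal O(\sqrt{LD/\varepsilon}\,\delta^{-1/2}\log^3(2/\delta))$ evaluations suffice.

Several of our tools are borrowed. Subproblems are solved by AR [6]. Inf- and sup-convolutions are used together as in Lasry and Lions [7]. The projection onto two half-spaces is due to Haugazeau [4], and was combined with inexact proximal steps by Solodov and Svaiter [14]. Bisection on function values was used to find stationary points in one dimension in [3]. The lower bounds use the extension theorem of Wells [16] and the resisting oracle technique [10, 1].

### 1.1 Organization of the paper

Section 2 introduces regularization paths and explains the origin of $\varepsilon^*$. Section 3 presents and analyzes the method. Section 4 proves the lower bounds, Section 5 treats unknown $l$ and $D$, and Section 6 concludes. We take $x_0=0$ and write $g_x=\nabla f(x)$ throughout.

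## 2 Regularization paths of nonconvex functions

We rely on two known results.

**Fact 2.1** ([6, Theorem 2.1]). *Given $M\ge\theta>0$ and a point $z_0$, the AR method makes $\mathcal O(\sqrt{M/\theta})$ gradient evaluations. For any convex $M$-smooth $\phi$ with a minimizer $z^*$, its output $z$ satisfies $\|\nabla\phi(z)\|\le\theta\|z_0-z^*\|$.*

The parameters in [6, Theorem 2.1] depend on the accuracy and the distance only through their ratio $\theta$, so the distance need not be known.

**Fact 2.2** ([16, 8]). *Let $l,L>0$. An arbitrary family of triples $(x_i,g_i,f_i)$ consists of points, gradients and values of some function in $\mathcal F(l,L)$ if and only if, for all $i,j$,*

$$\left|f_i-f_j-\tfrac12\langle g_i+g_j,x_i-x_j\rangle\right|\le\frac h2\left\langle x_i-x_j-\frac{g_i-g_j}L,\ x_i-x_j+\frac{g_i-g_j}l\right\rangle. \tag{2.1}$$

The cited theorem is the case $l=L$. The general case follows by subtracting $\frac{L-l}4\|x\|^2$, which leaves the left side unchanged (see also [13]). For the triples $(x,g,f_x)$ and $(u,0,f_u)$, the identity $1/h=1/L+1/l$ turns (2.1) into

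$$f_x+\frac{\|g\|^2}{2l}-f_u\le\frac h2\left\|x+\frac gl-u\right\|^2,\qquad f_u-f_x+\frac{\|g\|^2}{2L}\le\frac h2\left\|x-\frac gL-u\right\|^2. \tag{2.2}$$

The next lemma collects standard properties of the Moreau envelope [9, 7], with a parameter of either sign.

**Lemma 2.1.** *Let $f\in\mathcal F(l,L)$ with $l>0$, and let $-1/L<\lambda<1/l$. Then $x\mapsto x+\lambda g_x$ is a bijection. The function defined by $f_\lambda(x+\lambda g_x)=f(x)+\frac\lambda2\|g_x\|^2$ satisfies*

$$\nabla f_\lambda(x+\lambda g_x)=g_x,\qquad f_\lambda\in\mathcal F\left(\frac1{1/l-\lambda},\frac1{1/L+\lambda}\right),\qquad\frac{\partial}{\partial\lambda}f_\lambda(p)=-\frac12\|\nabla f_\lambda(p)\|^2.$$

*Proof.* The map is the gradient of the strongly convex function $\lambda f+\frac12\|\cdot\|^2$, and so is a bijection. Replace each triple $(x,g,f_x)$ by $(x+\lambda g,g,f_x+\frac\lambda2\|g\|^2)$, and replace $(1/l,1/L)$ by $(1/l-\lambda,1/L+\lambda)$. Both sides of (2.1) are unchanged, which gives the first two formulas.

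If $g=\nabla f_\lambda(p)$, then at $p+\tau g$ the function $f_{\lambda+\tau}$ has value $f_\lambda(p)+\frac\tau2\|g\|^2$ and gradient $g$. Hence $f_{\lambda+\tau}(p)=f_\lambda(p)-\frac\tau2\|g\|^2+\mathcal O(\tau^2)$. ∎

The solutions of $x+\lambda g_x=p$ form the *regularization path* with prox-center $p$. For $\lambda=(1/l-1/L)/2$, the function $f_\lambda$ is $2h$-smooth and stationary at $u$, so $\|\nabla f_\lambda(0)\|\le2hD$. The examples $\frac L2\|x-u\|^2$ and $-\frac l2\|x-u\|^2$ show that no fixed $\lambda$ improves this bound.

To see how moving the prox-center helps, consider

$$G(p):=\frac12\int_{-1/L}^{1/l}\|\nabla f_\lambda(p)\|^2\,d\lambda.$$

By Lemma 2.1, $G$ is the limit of $f_\lambda-f_{\lambda'}$ as $\lambda\downarrow-1/L$ and $\lambda'\uparrow1/l$, and therefore $G+h\|\cdot\|^2$ is *convex*. Its value at $u$ is at most $hD^2$. The interval of integration has length $1/h$, so any prox-center that does as well as $u$ has on its path a point with $\|g_x\|^2\le2h^2D^2=(\varepsilon^*)^2$. This observation only motivates our method, which never evaluates $G$.

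## 3 Minimizing gradient above the threshold

### 3.1 A recentered regularization method

If $\delta>1/2$, we increase $l$ until $\delta=1/2$. This happens before $l$ reaches $L$, since $\varepsilon/2<LD/\sqrt2$. For the upper bounds we may thus assume

$$0<\delta\le1/2,\qquad\text{and hence}\qquad L/h\le2\sqrt2\,LD/\varepsilon. \tag{3.1}$$

The method receives an estimate $\hat h\in(0,L]$ of $h$. We divide $f$ and $\varepsilon$ by $2\hat h$, and keep the symbols $L,l,h$ for the rescaled constants. Then $L\ge1/2$ and

$$1/L+1/l=2+\eta,$$

where $\eta/2$ is the relative error of the estimate. The analysis assumes $|\eta|\le1/5$. Only Section 5 needs $\eta\ne0$.

Define

$$\lambda_t=1-1/L+t,\qquad P_t(x)=x+\lambda_tg_x,\qquad V_t(x)=f(x)+\tfrac{\lambda_t}2\|g_x\|^2,\qquad H_t=f_{\lambda_t}.$$

Note that $\lambda_{-1}=-1/L$ and $\lambda_{1+\eta}=1/l$. By Lemma 2.1,

$$\text{for }|t|\le\tfrac12,\quad H_t\text{ is 4-smooth, with value }V_t(x)\text{ and gradient }g_x\text{ at }P_t(x). \tag{3.2}$$

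For $|t|\le1/2$, the subroutine $\mathrm{Prox}(t,p,g)$ approximately solves $P_t(x)=p$ from a guess $g$ of the gradient at the solution. It applies Fact 2.1 to $\phi=\lambda_tf+\frac12\|\cdot-p\|^2$ with $M=4L$, $\theta=1/96$ and $z_0=p-\lambda_tg$, and then evaluates $f$ at the output.

For a quadruple $Q=(s,t,y,z)$ with $-\frac12\le s<t\le\frac12$ and $y,z\in\mathbb R^n$, put

$$r=P_s(y)-P_t(z),\qquad c=\tfrac12(P_s(y)+P_t(z)),\qquad d=g_y-g_z,$$

$$E=V_s(y)-V_t(z)-\tfrac12\langle g_y+g_z,r\rangle,\qquad B(Q)=E+2\|r\|^2-\tfrac1{32}\|d\|^2.$$

Set $\gamma=(1-\delta/2)\varepsilon$ and $\beta=\sqrt\delta\,\varepsilon$. We call $Q$ a *bracket* if $B(Q)\le(t-s)\gamma^2/2$. A bracket certifies that some regularization path carries a small gradient, and Algorithm 3.1 finds one.

---

**Algorithm 3.1** $\mathrm{Bisect}(Q)$

Repeat the following, where $s,t,y,c,d$ refer to the current $Q$.

1. Set $y'=\mathrm{Prox}(s,c-d/8,g_y)$ and $p=P_s(y')$. If $t-s\le\delta/8$, **return** $y'$.
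2. Set $m=(s+t)/2$, $x'=\mathrm{Prox}(m,p,g_{y'})$ and $z'=\mathrm{Prox}(t,p,g_{x'})$.
3. Replace $Q$ by whichever of $Q_1=(s,m,y',x')$ and $Q_2=(m,t,x',z')$ has the smaller value of $B$.

---

**Algorithm 3.2** Recentered regularization, $\mathrm{RR}(\hat h,\delta)$

Set $a_0=0$ and $x=\mathrm{Prox}(0,0,0)$. Repeat $x\leftarrow\mathrm{Prox}(0,0,g_x)$ a total of $\lceil\log_{16}(200/\sqrt\delta)\rceil$ times.

For $k=0,\dots,\lceil145\ln(5/\delta)\rceil$:

1. Set $y=\mathrm{Prox}(-\frac12,P_{1/2}(x),g_x)$ and $z=\mathrm{Prox}(\frac12,P_{-1/2}(x),g_x)$.
2. If $(-\frac12,\frac12,y,x)$ or $(-\frac12,\frac12,x,z)$ is a bracket $Q$, **return** $\mathrm{Bisect}(Q)$.
3. Set $\bar x=P_0(x)$, $w=P_1(y)+P_{-1}(z)$, $\omega^2=\|g_y-g_x\|^2+\|g_x-g_z\|^2$ and $R^2=\beta^2+\|\bar x\|^2+\omega^2/4$. Compute
$$a_{k+1}=\operatorname{argmin}\{\|a\|:\ \langle a_k,a-a_k\rangle\ge0,\ \langle w,\bar x-a\rangle\ge R^2/2\}.$$
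4. Perform $x\leftarrow\mathrm{Prox}(0,a_{k+1},g_x)$ twice.

Report failure if step 3 is infeasible or the loop ends.

---

We make two comments on Algorithm 3.2. First, step 1 takes one step upward and one downward along the gradient flow of $H_0$ by the trapezoidal rule. If neither step gives a bracket, step 3 cuts off a half-space that cannot contain $u$. Second, whether or not $\hat h$ is accurate, the algorithm calls Prox $\mathcal O(\log(2/\delta))$ times. In the original units its cost is therefore

$$\mathcal O\big(\sqrt{L/\hat h}\,\log(2/\delta)\big). \tag{3.3}$$

### 3.2 Convergence analysis

The analysis has two parts. We show that bisection preserves brackets, and that $\beta^2+\|a_k\|^2$ grows geometrically until a bracket is found. Both parts need only constant relative accuracy from Prox, which is why a single logarithm appears.

**Lemma 3.1.** *For any point $v$, the output $x=\mathrm{Prox}(t,p,g_v)$ satisfies*

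$$\|P_t(x)-p\|\le\min\left\{\tfrac1{16}\|P_t(v)-p\|,\ \tfrac1{60}\|g_x-g_v\|\right\}.$$

*Proof.* The function $\phi$ is convex, and it is $4L$-smooth because $|\lambda_t|\le3/2$ and $L\ge1/2$. Its minimizer is $p-\lambda_t\nabla H_t(p)$, and $\nabla\phi(x)=P_t(x)-p$. So Fact 2.1 gives

$$e:=\|P_t(x)-p\|\le\tfrac1{64}\|g_v-\nabla H_t(p)\|.$$

By (3.2), the last norm is at most $4\|P_t(v)-p\|$, and also at most $\|g_v-g_x\|+4e$. ∎

**Lemma 3.2.** *If $Q$ is a bracket, then $\mathrm{Bisect}(Q)$ returns a point with gradient norm at most $\varepsilon$.*

*Proof.* For any quadruple and any $p$, expand $H_s$ at $P_s(y)$ and $H_t$ at $P_t(z)$. By (3.2),

$$|H_s(p)-H_t(p)-E-\langle d,p-c\rangle|\le2\|p-P_s(y)\|^2+2\|p-P_t(z)\|^2=4\|p-c\|^2+\|r\|^2. \tag{3.4}$$

By Lemma 3.1, the point $p$ of step 1 satisfies $\|p-c+d/8\|\le\frac1{16}\|r/2+d/8\|$. Hence, when $Q$ is a bracket,

$$H_s(p)-H_t(p)\le E+\|r\|^2-\tfrac1{16}\|d\|^2+4\|p-c+d/8\|^2\le B(Q)\le(t-s)\gamma^2/2. \tag{3.5}$$

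In the other direction, (3.4) and $\|d\|\|p-c\|\le\|d\|^2/64+16\|p-c\|^2$ show that, for any quadruple and any $p$,

$$B(Q)\le H_s(p)-H_t(p)+10\left(\|p-P_s(y)\|^2+\|p-P_t(z)\|^2\right)-\tfrac1{64}\|d\|^2.$$

Apply this to $Q_1$ and $Q_2$, whose gradient differences we denote by $d_1,d_2$. We have $P_s(y')=p$, $\|P_m(x')-p\|\le\|d_1\|/60$ and $\|P_t(z')-p\|\le\|d_2\|/60$. Since $20/60^2<1/64$, it follows that $B(Q_1)+B(Q_2)\le H_s(p)-H_t(p)$. By (3.5), step 3 selects a bracket.

Thus (3.5) holds at termination. By Lemma 2.1 and the mean value theorem, there are $\tau\in(s,t)$ and $v$ with $P_\tau(v)=p$ and $\|g_v\|\le\gamma$. Since $\|P_s(y')-P_s(v)\|=(\tau-s)\|g_v\|$, property (3.2) gives $\|g_{y'}\|\le(1+\delta/2)\gamma\le\varepsilon$. ∎

The next lemma is the key step. It converts the absence of a bracket into information on the location of $u$.

**Lemma 3.3.** *Whenever step 3 of Algorithm 3.2 is reached, $\|w\|\le5R$ and*

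$$\langle w,\bar x-u\rangle\ge(2+\eta)\left(\gamma^2+\frac{\omega^2}8\right)+\|\bar x\|^2-\|u\|^2+\eta\left(\frac14\|\bar x-P_{-1}(z)\|^2-\langle g_y,\bar x-u\rangle\right). \tag{3.6}$$

*Proof.* Let $r_1,d_1$ and $r_2,d_2$ belong to the two quadruples of step 2. Lemma 3.1 gives $\|r_i\|\le\|d_i\|/60$. By definition,

$$P_1(y)=\bar x+\tfrac12g_x+\tfrac32g_y+r_1,\qquad P_{-1}(z)=\bar x-\tfrac12g_x-\tfrac32g_z-r_2. \tag{3.7}$$

Thus $w=2\bar x+\frac32(d_1+d_2)+r_1-r_2$, and $\|w\|\le2\|\bar x\|+2.2\,\omega\le5R$.

Write $\bar y=P_0(y)$ and $\bar z=P_0(z)$. For the first quadruple we have $\bar y-\bar x=\frac12(g_y+g_x)+r_1$, and therefore

$$V_0(y)-V_0(x)=E+\tfrac12\|\bar y-\bar x\|^2-\tfrac12\|r_1\|^2+\tfrac18\|d_1\|^2.$$

As this quadruple is not a bracket, $E-\frac12\|r_1\|^2\ge\frac12\gamma^2+\frac1{32}\|d_1\|^2-\frac52\|r_1\|^2\ge\frac12\gamma^2$. Adding the same estimate for the second quadruple gives

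$$V_0(y)-V_0(z)\ge\gamma^2+\omega^2/8+\tfrac12\|\bar y-\bar x\|^2+\tfrac12\|\bar x-\bar z\|^2.$$

Let $T=2+\eta$, $\xi=P_{1+\eta}(y)-\bar x$ and $\xi'=\bar x-P_{-1}(z)$. The Cauchy–Schwarz inequality gives

$$\|\xi\|^2\le T\left(\|\bar y-\bar x\|^2+(1+\eta)\|g_y\|^2\right),\qquad\|\xi'\|^2\le2\left(\|\bar x-\bar z\|^2+\|g_z\|^2\right).$$

Consequently,

$$V_{1+\eta}(y)-V_{-1}(z)\ge\gamma^2+\frac{\omega^2}8+\frac{\|\xi\|^2}{2T}+\frac{\|\xi'\|^2}4.$$

On the other hand, the first inequality of (2.2) at $y$ and the second at $z$ add up to

$$V_{1+\eta}(y)-V_{-1}(z)\le\frac1{2T}\left(\|\bar x-u+\xi\|^2+\|\bar x-u-\xi'\|^2\right).$$

Comparing the two bounds yields

$$\|\bar x-u\|^2+\langle\xi-\xi',\bar x-u\rangle\ge T(\gamma^2+\omega^2/8)+\tfrac\eta4\|\xi'\|^2.$$

Substituting $\xi-\xi'=w-2\bar x+\eta g_y$ gives (3.6). ∎

**Proposition 3.1.** *Suppose that $|\eta|\le1/5$ and $\|u\|\le2\varepsilon$, and that*

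$$\langle w,\bar x-u\rangle\ge R^2/2 \tag{3.8}$$

*whenever step 3 is reached. Then Algorithm 3.2 returns a point with gradient norm at most $\varepsilon$.*

*Proof.* By Lemma 3.2, it suffices to show that a bracket is found. Suppose not, and let $\sigma_k^2=\beta^2+\|a_k\|^2$. We claim that at the start of iteration $k$,

$$\langle a_k,u-a_k\rangle\ge0\qquad\text{and}\qquad\|P_0(x)-a_k\|\le\sigma_k/100.$$

For $k=0$ this follows from Lemma 3.1, applied with $v=u$ to the first call.

Assume the claim for $k$. By (3.8), $u$ is feasible in step 3. Hence $a_{k+1}$ exists, $\|a_{k+1}\|\le\|u\|$ and $\langle a_{k+1},u-a_{k+1}\rangle\ge0$. The second constraint and $\|w\|\le5R$ give $\|a_{k+1}-\bar x\|\ge R/10$. Since $R\ge0.99\,\sigma_k$, we obtain $\|a_{k+1}-a_k\|\ge\sigma_k/12$. The first constraint now gives

$$\sigma_{k+1}^2\ge\sigma_k^2+\|a_{k+1}-a_k\|^2\ge(1+1/144)\,\sigma_k^2.$$

In particular, $\|\bar x-a_{k+1}\|\le2\sigma_{k+1}$. Step 4 divides this residual by at least $256$, which proves the claim for $k+1$.

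It follows that $e^{k/145}\delta\varepsilon^2\le\sigma_k^2\le\beta^2+\|u\|^2<5\varepsilon^2$. This is impossible for the last $k$. ∎

**Theorem 3.1.** *Under (1.1) and (1.2), if $\varepsilon^*<\varepsilon<LD$, a point $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ can be computed in $\mathcal O(\sqrt{LD/\varepsilon}\log(2/\delta))$ evaluations.*

*Proof.* Assume (3.1) and run RR with $\hat h=h$, so that $\eta=0$. In the rescaled units, $\delta\le1/2$ gives

$$\|u\|^2\le D^2=2(1-\delta)^2\varepsilon^2\le2\gamma^2-\beta^2.$$

Hence (3.6) implies $\langle w,\bar x-u\rangle\ge R^2$, and Proposition 3.1 applies. The cost follows from (3.1) and (3.3). ∎

We note two consequences. First, the optimal convex complexity persists for all $l\le0.7\,\varepsilon/D$, even if $f$ is unbounded below. Second, suppose that $\|\nabla f(x)\|\ge\mu\operatorname{dist}(x,X)$ for all $x$, where $X$ is the set of all stationary points. If $\mu>\sqrt2h$, restarting the method reduces the gradient norm at a linear rate. This is a nonconvex counterpart of the error bound remark in [6, Section 5].

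## 4 Lower complexity bounds

In this section $l>0$. Our constructions start from a function with large gradients and insert a stationary point where the method has not looked. The following lemma says how much room this takes.

**Lemma 4.1.** *Let $F\in\mathcal F(l,L)$ on $\mathbb R^m$, and suppose that for some $a\in\mathbb R^m$ and reals $v_-\le v_+$,*

$$v_--\tfrac l2\|p-a\|^2\le F(p)\le v_++\tfrac L2\|p-a\|^2\quad\forall p. \tag{4.1}$$

*For any $b\in\mathbb R^k$ there is $f\in\mathcal F(l,L)$ on $\mathbb R^m\times\mathbb R^k$ with $\nabla f(a,b)=0$ that has value $F(x)$ and gradient $(\nabla F(x),0)$ at every $(x,x')$ with $h\|x'-b\|^2\ge v_+-v_-$.*

*Proof.* Set $u=(a,b)$ and $f_u=(v_++v_-)/2$. By Fact 2.2, it suffices to check (2.2) at each such $(x,x')$. With $g=\nabla F(x)$, condition (1.1) reads

$$F(x)+\frac{\|g\|^2}{2l}-\frac l2\left\|p-x-\frac gl\right\|^2\le F(p)\le F(x)-\frac{\|g\|^2}{2L}+\frac L2\left\|p-x+\frac gL\right\|^2. \tag{4.2}$$

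Combine the lower bound here with the upper bound in (4.1), and optimize over $p$. This gives

$$F(x)+\frac{\|g\|^2}{2l}-v_+\le\frac h2\left\|x+\frac gl-a\right\|^2.$$

Adding $v_+-f_u\le\frac h2\|x'-b\|^2$ proves the first inequality of (2.2). The second follows in the same way from the other two bounds. ∎

### 4.1 Accuracies below the threshold

**Theorem 4.1.** *Let $\varepsilon<\varepsilon^*$ and $n\ge2$. Suppose that a randomized method with $N$ evaluations succeeds with probability at least $1/2$ on every $f$ on $\mathbb R^n$ satisfying (1.1) and (1.2). Then $N\ge\frac12(\varepsilon^*/\varepsilon)^{n-1}$.*

*Proof.* Fix $\gamma\in(\varepsilon,\varepsilon^*)$. The function $F(t)=-\gamma t$ on $\mathbb R$ satisfies (4.1) with $a=0$, $v_+=\gamma^2/(2L)$ and $v_-=-\gamma^2/(2l)$. Apply Lemma 4.1 with $b=0$ and translate the result. For each $b\in\mathbb R^{n-1}$ we obtain a function that is stationary at $(0,b)$ and agrees to first order with $-\gamma t$ wherever $\|x'-b\|\ge\gamma/(\sqrt2h)=D\gamma/\varepsilon^*$.

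Draw $b$ uniformly from the ball of radius $D$. Fix the random choices of the method and run it on the linear function. By comparison of volumes, the probability that one of its queries has $\|x'-b\|<D\gamma/\varepsilon^*$ is at most $N(\gamma/\varepsilon^*)^{n-1}$. Outside this event, the method makes the same queries on the modified function and fails. Letting $\gamma\downarrow\varepsilon$ completes the proof. ∎

### 4.2 Accuracies above the threshold

We now show that the two factors in Theorem 3.1 must multiply. Rescale so that $h=1/2$. Then $l\le1\le L$ and $\lambda_0=1-1/L=1/l-1\in[0,1)$. For $\rho>0$ let

$$\chi_\rho(v)=\int_0^{\|v\|}\min\{s,(2\rho-s)_+\}\,ds.$$

This function is 1-smooth. It equals $\|v\|^2/2$ for $\|v\|\le\rho$ and $\rho^2$ for $\|v\|\ge2\rho$. Moreover, $\chi_\rho(v)\le\min\{\rho^2,\|v\|^2/2\}$ and $\|\nabla\chi_\rho\|\le\rho$.

**Lemma 4.2.** *There is $\psi\in\mathcal F(l,L)$ on $\mathbb R\times\mathbb R^m$ with the following properties.*

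*a) For every $a\in\mathbb R^m$ with $\|a\|=2/3$, $\psi$ satisfies (4.1) with center $(0,a)$ and $v_\pm=\pm7/18$.*

*b) At each $(t,v)$ we have $\nabla_v\psi=\vartheta v$ for some $\vartheta\in[-l,L]$, and $|\partial_t\psi+1|\le3\mu^{3/2}\|v\|^2$, where $\mu=\max\{1,\vartheta\}$.*

*Proof.* Let $\varphi(t,v)=-t+\sin(\pi t/2)\chi_{1/3}(v)$, and put $\nu=\pi^2/36<1/3$. Along a line with unit direction $(\alpha,\zeta)$, the function $\varphi$ is $C^1$ and piecewise $C^2$. Its second derivative is at most

$$|\sin(\pi t/2)|\,(\nu\alpha^2+\|\zeta\|^2)+|\cos(\pi t/2)|\,2\sqrt\nu\,|\alpha|\|\zeta\|\le\sqrt{\nu^2\alpha^4+6\nu\alpha^2\|\zeta\|^2+\|\zeta\|^4}\le1$$

in absolute value. Hence $\varphi\in\mathcal F(1,1)$, and Lemma 2.1 gives $\psi:=\varphi_{-\lambda_0}\in\mathcal F(l,L)$.

a) Let $g=\nabla\varphi(\tilde x)$, and apply (4.2) to $\psi$ at $\tilde x-\lambda_0g$. The upper paraboloid has vertex $\tilde x-g$ and height $\varphi(\tilde x)-\frac12\|g\|^2$. The lower one has vertex $\tilde x+g$ and height $\varphi(\tilde x)+\frac12\|g\|^2$. Use $\tilde x=(-1,a/2)$ for the upper one and $\tilde x=(1,a/2)$ for the lower one. Then $g=(-1,\mp a/2)$ and $\varphi(\tilde x)=\pm17/18$. Both vertices are $(0,a)$, and the heights are $\pm7/18$.

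b) Since $\psi$ is invariant under orthogonal maps of $v$, we have $\nabla_v\psi=\vartheta v$. Comparison with $(t,0)$ gives $\vartheta\in[-l,L]$. By Lemma 2.1, $\nabla\psi(t,v)=\nabla\varphi(\tilde t,\tilde v)$ for some $\tilde t$, where $\tilde v=(1+\lambda_0\vartheta)v$. In particular, $|\vartheta|\|v\|\le|\sin(\pi\tilde t/2)|\|\tilde v\|$, and so

$$\cos^2(\pi\tilde t/2)\|\tilde v\|^2\le\left((1+\lambda_0\vartheta)^2-\vartheta^2\right)\|v\|^2\le3\mu\|v\|^2.$$

Also $\|\tilde v\|\le2\mu\|v\|$. Therefore $|\partial_t\psi+1|\le\frac\pi4|\cos(\pi\tilde t/2)|\|\tilde v\|^2\le3\mu^{3/2}\|v\|^2$. ∎

The function $\psi$ leaves room for a stationary point in every direction of $v$. We add a quadratic that preserves this room in just one direction, which takes many evaluations to discover.

**Theorem 4.2.** *For every $N\ge1$, $n\ge3N+2$ and deterministic method, there is $f$ on $\mathbb R^n$ satisfying (1.1) and (1.2) such that each of the first $N$ queries $x$ has*

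$$\|\nabla f(x)\|\ge\varepsilon^*\left(1-\tfrac19\exp\left(-16N\sqrt{2h/L}\right)\right)^{-1/2}.$$

*Proof.* Take $h=1/2$, $m=2N$ and $q=\exp(8/\sqrt L)$. The substitution $f\mapsto s^2f(\cdot/s)$ preserves $\mathcal F(l,L)$, so we may assume $D^2=2(1-q^{-2N}/9)$. The asserted bound then equals $1$.

Define the symmetric tridiagonal matrix $A$ by

$$\langle Aw,w\rangle=\frac L{(1+q)^2}\sum_{j=1}^{m-1}(w_{j+1}-qw_j)^2.$$

Then $0\preceq A\preceq LI$. Put $S=(I-A/L)^{1/2}$ and

$$F(t,w)=\psi(t,Sw)+\tfrac12\langle Aw,w\rangle.$$

Since $LS^2+A=LI$ and $A-lS^2\succeq-lI$, we have $F\in\mathcal F(l,L)$. Let $a$ be the vector of norm $2/3$ with $a_j$ proportional to $q^j$. Then $Aa=0$ and $Sa=a$. By the same two matrix relations and Lemma 4.2a), $F$ satisfies (4.1) with center $(0,a)$ and $v_\pm=\pm7/18$.

We claim that

$$w_m=0\quad\Longrightarrow\quad\|\nabla F(t,w)\|\ge1. \tag{4.3}$$

Let $v=Sw$. If $v=0$, then $\partial_tF=-1$. Otherwise, $w_m=0$ and the triangle inequality give

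$$\langle Aw,w\rangle\ge L\left(\frac{q-1}{q+1}\right)^2\|w\|^2=L\tanh^2(4/\sqrt L)\|w\|^2.$$

Hence $\kappa:=\langle Aw,w\rangle/\|v\|^2\ge L\sinh^2(4/\sqrt L)\ge16$. With $\vartheta,\mu$ as in Lemma 4.2b),

$$\nabla_wF=Aw+\vartheta(I-A/L)w. \tag{4.4}$$

Thus $\langle\nabla_wF,w\rangle=(\kappa+\vartheta)\|v\|^2\ge(\kappa+\mu-2)\|v\|^2$, while $\|w\|^2=(1+\kappa/L)\|v\|^2\le(1+\kappa/\mu)\|v\|^2$. It follows that

$$\|\nabla_wF\|^2\ge\mu\frac{(\kappa+\mu-2)^2}{\kappa+\mu}\|v\|^2\ge\mu(\mu+12)\|v\|^2\ge6\mu^{3/2}\|v\|^2.$$

Lemma 4.2b) also gives $(\partial_tF)^2\ge1-6\mu^{3/2}\|v\|^2$, which proves (4.3).

Let $p_0=(0,(a_1,\dots,a_N,0,\dots,0))$. We answer queries according to $x\mapsto F(p_0+U^\top x)$, where $U$ has orthonormal columns $U_0,\dots,U_m$. The columns $U_0,\dots,U_N$ are fixed in advance. On receiving query $k$, we choose $U_{N+k}$ orthogonal to the earlier columns and to the first $k$ queries.

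Query $k$ then has $w_j=0$ for all $j\ge N+k$. By (4.4), its answer involves only columns already chosen. By (4.3), all $N$ gradients have norm at least $1$.

Finally, choose $b$ orthogonal to all columns and queries, with $\|b\|^2=14/9=(v_+-v_-)/h$. Lemma 4.1 supplies $f\in\mathcal F(l,L)$ that gives the same answers and has a stationary point $u$ with

$$\|u\|^2=\|(0,a)-p_0\|^2+\frac{14}9=2-\frac4{9(q^{2N}+1)}\le D^2.\qquad∎$$

Theorem 4.2 shows that no dimension-independent number of evaluations suffices when $\varepsilon\le\varepsilon^*$. For $\varepsilon>\varepsilon^*$, success requires $(1-\delta)^2\le1-\frac19\exp(-16N\sqrt{2h/L})$, and hence

$$N\ge\frac1{16}\sqrt{\frac L{2h}}\,\ln\frac1{18\delta},\qquad\text{where}\quad\frac L{2h}\ge\frac{LD}{\sqrt2\,\varepsilon}.$$

Convex $L$-smooth functions satisfying (1.2) already require $N\ge\frac12\sqrt{LD/\varepsilon}$ [2, Theorem 1]. These two bounds and Theorem 3.1 prove (1.4).

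The difficulty does not depend on $f$ being unbounded below. Only finitely many triples matter in Theorem 4.2, and (2.1) remains valid if we add $(x,0,0)$ for all sufficiently large $x$. The hard function can thus be chosen with compact support.

## 5 Minimizing gradient without the knowledge of $l$ and $D$

Suppose now that only $L$ and $\varepsilon$ are given. Since success can be checked, we may run RR with many values of $\hat h$, in the spirit of the guess-and-check schemes of [6]. Theorem 3.1 would call for a grid of relative spacing $\delta$. The next lemma shows that spacing $\sqrt\delta$ is enough, because the first-order effect of the error is favorable on one side of $h$.

**Lemma 5.1.** *There is a universal $c_0\in(0,1/5]$ with the following property. Let $\delta\in(0,1/2]$ be any number with $\varepsilon^*\le(1-\delta)\varepsilon$. Then $\mathrm{RR}(\hat h,\delta)$ succeeds for all $\eta\in[0,c_0\sqrt\delta]$ or for all $\eta\in[-c_0\sqrt\delta,0]$.*

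*Proof.* Let $x^\circ$ solve $x+\frac12(1/l-1/L)g_x=0$, let $g^\circ=\nabla f(x^\circ)$, and set

$$\Lambda=\|g^\circ\|^2-\gamma^2+2h\langle g^\circ,u\rangle.$$

Rescaling $f$ and $\varepsilon$ multiplies $\Lambda$ by a positive number, so its sign does not depend on $\hat h$. We prove success when $|\eta|\le c_0\sqrt\delta$ and $\eta\Lambda\ge0$.

In the rescaled units, $h=1/(2+\eta)$ and

$$\|u\|^2\le\tfrac14(2+\eta)^2(2\gamma^2-\beta^2)\le4\varepsilon^2.$$

Substituting the first bound into (3.6) gives

$$\langle w,\bar x-u\rangle\ge0.8R^2-\tfrac12\eta^2\gamma^2+\eta\Lambda',\qquad\Lambda':=\tfrac14\|\bar x-P_{-1}(z)\|^2-\gamma^2-\langle g_y,\bar x-u\rangle.$$

We have $|\eta|\varepsilon\le c_0R$. Since $P_{\eta/2}(x^\circ)=0$, property (3.2) gives $\|g^\circ\|\le4\|u\|\le8\varepsilon$ and

$$\|g_x-g^\circ\|\le4\|\bar x+\tfrac\eta2g^\circ\|=\mathcal O(R).$$

By (3.7) and $\omega\le2R$, both $g_y$ and $\frac12(\bar x-P_{-1}(z))$ are within $\mathcal O(R)$ of $g^\circ$. Together with $\|\bar x\|\le R$ and $|2h-1|\le|\eta|$, this shows that $|\Lambda'-\Lambda|\le C(\varepsilon R+R^2)$ for a universal $C$. Therefore

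$$\langle w,\bar x-u\rangle\ge(0.8-c_0^2/2-2Cc_0)R^2.$$

For small $c_0$ this implies (3.8), and Proposition 3.1 applies. ∎

---

**Algorithm 5.1** A guess-and-check version of RR

For the pairs of integers $i,k\ge1$, in increasing order of $2^{i+k}i^3$:

1. Run $\mathrm{RR}(\hat h,4^{-i})$ for every $\hat h=L(1+c_02^{-i-1})^{-j}$, $j=0,1,\dots$, with $\hat h\ge4^{-k}L$.
2. If some run returns a point with gradient norm at most $\varepsilon$, **return** it.

---

**Theorem 5.1.** *Under (1.1) and (1.2), if $\varepsilon^*<\varepsilon<LD$, Algorithm 5.1 terminates after $\mathcal O(\sqrt{LD/\varepsilon}\,\delta^{-1/2}\log^3(2/\delta))$ evaluations.*

*Proof.* Assume (3.1). Summing (3.3) over the geometric grid shows that the pair $(i,k)$ costs $\mathcal O(2^{i+k}i)$. All pairs with $2^{i+k}i^3\le W$ therefore cost $\mathcal O(\sum_iW/i^2)=\mathcal O(W)$.

Take the least $i$ with $4^{-i}\le\delta$ and the least $k$ with $4^{-k}L\le h/2$. The corresponding grid contains a point on each side of $h$ with $|\eta|\le c_02^{-i}$, and one of them succeeds by Lemma 5.1. For this pair, $2^{i+k}i^3=\mathcal O(\sqrt{L/h}\,\delta^{-1/2}\log^3(2/\delta))$. ∎

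The exponent $1/2$ cannot be improved.

**Theorem 5.2.** *Let $0<\delta\le1/400$, $L=1$ and $\varepsilon=1-\delta$. For every deterministic method that is not given $l$ and $D$, there is an instance with $l\in[1/2,1]$, $LD/\varepsilon\le3$ and $\varepsilon^*\le(1-\delta)\varepsilon$ on which it needs at least $1/(20\sqrt\delta)$ evaluations.*

*Proof.* Let $\rho=\sqrt{24\delta}$ and $N<1/(20\sqrt\delta)$, so that $4\rho N<1$. Run the method for $N$ queries on the function $(t,x')\mapsto-t$ in dimension $N+2$. Some $\tau\in[1,2]$ is at distance at least $2\rho$ from the first coordinate of every query. Set $l=1/\tau$ and

$$F(t)=-t+\tfrac12\left(\rho^2-\chi_\rho(t-\tau)\right).$$

Then $F\in\mathcal F(l,1)$, and $F$ agrees to first order with $-t$ at the queries and at $t=-1$. The upper bound in (1.1) at $-1$ gives $F(t)\le\frac12+\frac12t^2$. Treating $|t-\tau|\le\rho$ and $|t-\tau|\ge\rho$ separately, we also have

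$$F(t)+\tfrac l2t^2=-\tfrac\tau2+\tfrac l2(t-\tau)^2+\tfrac12\left(\rho^2-\chi_\rho(t-\tau)\right)\ge-\tfrac\tau2+\tfrac{\rho^2}4.$$

Thus (4.1) holds with $a=0$ and $v_+-v_-=1/(2h)-\rho^2/4$.

Apply Lemma 4.1 with $b$ orthogonal to the queries and $\|b\|^2=D^2:=(v_+-v_-)/h$. On the resulting instance, the first $N$ gradients have norm $1>\varepsilon$. Since $h\ge1/3$, we have $D\le3/\sqrt2$ and $(\varepsilon^*)^2=1-h\rho^2/2\le1-4\delta$. Hence $LD/\varepsilon\le3$ and $\varepsilon^*\le1-2\delta\le(1-\delta)\varepsilon$. ∎

By Theorem 3.1, a method that is given $l$ and $D$ solves each of these instances in $\mathcal O(\log(1/\delta))$ evaluations. Not knowing them therefore increases the cost exponentially.

## 6 Concluding remarks

A stationary point within distance $D$ allows dimension-independent gradient minimization down to $\sqrt2\,LlD/(L+l)$ and no further. Above this threshold, the deterministic complexity is the convex one multiplied by the logarithm of the inverse relative margin.

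Three questions remain. First, Theorems 4.2 and 5.2 are proved only for deterministic methods. Second, when $l$ and $D$ are unknown we have found the exponent of $\delta$, but not the joint dependence on $\delta$ and $LD/\varepsilon$, and we have assumed that $L$ is known. Third, we do not know the threshold for projected gradients in constrained problems, where the upward steps of our method have no evident counterpart.
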